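# Identifying Lost Sales and Competitor Shares without an Arrival Model: Analytic Random Utility Demand with Heterogeneous Willingness to Pay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller records its own sales, but not how many customers arrived, bought from a competitor, or bought nothing. We ask what such data reveal when arrivals are arbitrary and may be correlated with prices. Utility is linear in price and one other continuous attribute, both observed for every product. Each customer applies the same coefficients to all products, and the distribution of tastes is unknown and fixed over time.

Suppose that willingness to pay for the attribute differs across customers. We prove that, among all taste distributions with real analytic choice probabilities, the ratio of two products' expected sales on any open set of prices and attributes determines the whole distribution. It therefore determines the no-purchase probability and every competitor's share. No logit form is assumed. The two products' elasticities and diversion ratios are given by explicit local formulas in the sales ratio. If the attributes keep varying over a box, two linear least squares fits estimate these quantities from $T$ periods at rate $T^{-1/2}$, up to logarithmic factors. Conversely, if willingness to pay is constant and valuations have a continuous positive density, no bounded set of attributes separates arrivals from purchase probabilities among smooth models.

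**Key words:** discrete choice, unobserved lost sales, competitor demand, nonparametric identification

## 1. Introduction

When sales fall after a price increase, there are three possible explanations. Fewer customers may have come, more may have bought from a rival, or more may have bought nothing. Each calls for a different response, and a sales ledger does not label them.

Subramanian and Harsha (2021) pose this as two estimation problems. The first is to separate changes in arrivals from changes in purchase probability. The second is to divide the lost customers between the competitors and the no-purchase option. Their solution combines a multinomial logit (MNL) model with a parametric model of arrivals. It is consistent provided that certain nonlinear systems have unique solutions.

The arrival model is essential to that solution. Under MNL, the mix of a seller's sales says nothing about the outside option, so all information about lost sales comes from sales volume. Any traffic variation that the arrival model misses, and that moves with prices, is then read as a response to price.

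We show that for analytic demand with heterogeneous willingness to pay, both problems can be solved from the mix alone. Neither an arrival model nor a logit form is needed.

**Contributions:** We study random utility models that are linear in price and one further continuous attribute, such as delivery time or a rebate. A customer's coefficients are shared across products, and the taste distribution is stable. Arrivals are unrestricted. Items 1–3 assume analytic choice probabilities and heterogeneous willingness to pay.

1. *Arrivals versus purchase probabilities.* We give a closed formula for the gradient of the log purchase probability in terms of the sales ratio of two products. Its denominator is nonzero on a dense set. Hence, on any connected open set of attributes, the ratio determines both products' purchase probabilities up to one constant, even among merely smooth models (Theorem 1).
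2. *Lost sales and competitors.* Among analytic models, the ratio on any open set determines the entire taste distribution, and so all hidden shares. If the ratio is known everywhere, smoothness suffices (Theorem 4).
3. *Estimation.* When attributes vary over a box, two linear least squares fits recover the two products' elasticities and diversion ratios at rate $T^{-1/2}(\ln T)^C$ (Theorems 2 and 4). For mixed logit with coefficients in a known compact set, a convex quadratic program consistently estimates all shares (Corollary 2).
4. *Necessity.* With constant willingness to pay and a continuous positive valuation density, the conclusion of item 1 fails on every bounded open set (Theorem 3).

The absolute level of lost sales rests on extrapolation, and Theorem 3 shows that this cannot be avoided. We prove no convergence rate for that level, and we report no numerical experiments.

### 1.1. Background and related literature

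**All shares observed:** Random coefficient distributions are identified from observed shares under a range of conditions (Fox et al. 2012, Dunker et al. 2022). The closest work in technique is that of Allen and Rehbeck (2019, 2020), who derive identification from the symmetry of demand derivatives. These papers take the levels of demand as known. We observe demand only up to an unknown factor in each period.

**Unobserved no-purchases:** Talluri and van Ryzin (2004) and Newman et al. (2014) assume a constant arrival rate. Wang et al. (2026) identify a common rate through stockouts. Vulcano et al. (2012) and Abdallah and Vulcano (2021) let the rate change freely and take the market share as an input. Cho et al. (2024) use share information or restrictions on utilities, and Li et al. (2025) treat endogenous revenue management controls in a logit model. Xiong et al. (2026) calibrate an auxiliary predictor of no-purchases. Talluri and Tekin (2025) use aggregate data on competitor sales.

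**Unobserved market size in economics:** In the model of Berry et al. (1995), Zhang (2024) obtains point identification by modeling market size. Bugni et al. (2026) leave the outside share unspecified and obtain partial identification. These papers observe the sales of all inside goods. They also allow unobserved product shocks, which we exclude, as do Subramanian and Harsha. Neither setting contains the other.

To our knowledge, no earlier result point identifies lost sales or competitor shares with both unrestricted arrivals and a nonparametric choice model.

| Property | This paper | Subramanian and Harsha (2021) | Vulcano et al. (2012) |
|---|---|---|---|
| Choice model | Nonparametric, analytic | MNL and related forms | MNL |
| Arrivals | Unrestricted | Parametric mean | Poisson, free rate per period |
| Market share input | No | No | Yes |
| Competitor shares | Yes | Yes | Pooled with no-purchase |
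| Key condition | Heterogeneous willingness to pay for a varying attribute | Unique solution of a nonlinear system | Known market share |
| Computation | Least squares; convex program for mixed logit levels | Mixed-integer program | Expectation-maximization |

**Table 1.** Three approaches to censored sales data.

## 2. Demand functions based on random utility models

Let $M=\{1,\dots,J\}$ be the products, with $J\ge2$, and let $\emptyset$ denote no purchase. Products 1 and 2 belong to the seller. The others may belong to competitors, and their sales are never used. Product $m$ has a price $p_m$ and an attribute $x_m$. Write $z=(p_1,x_1,\dots,p_J,x_J)$.

A customer has a type $(\xi,\beta)\in\mathbb R^J\times\mathbb R$ with law $\mu$, and selects the largest of
$$v_m=\xi_m+\beta x_m-p_m\quad(m\in M),\qquad v_\emptyset=0. \tag{2.1}$$
Thus $\beta$ is her willingness to pay for the attribute. A random positive price coefficient is covered by dividing utilities by it. We impose no independence or moment conditions on $(\xi,\beta)$.

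Let $P_m(z)$ be the probability of choice $m$. We call $\mu$:

- **smooth** if ties have probability zero at every $z$, each $P_m$ is $C^\infty$ on $\mathbb R^{2J}$, and $\partial_{p_m}P_m<0$ everywhere for $m\in M$;
- **analytic** if it is smooth and each $P_m$ is real analytic on $\mathbb R^{2J}$;
- **heterogeneous** if $\beta$ is not almost surely constant.

Smoothness implies $P_m>0$ for $m\in M$. Two examples show the size of the analytic class.

*Mixed logit.* Let utilities be $\alpha_m+\gamma x_m-bp_m+\varepsilon_m$ and $\varepsilon_\emptyset$, with independent standard Gumbel errors. Let $(\alpha,\gamma,b)$ be independent of the errors, with $b>0$ and $(\gamma,b)$ bounded. Then $\beta=\gamma/b$. When all $|\operatorname{Im}(\gamma x_m-bp_m)|<\pi/3$, the logit probabilities are holomorphic in $z$ and bounded by 2. So every such mixture is analytic. This includes all latent class logit models of this form.

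*Gaussian smoothing.* Take any law with bounded $\beta$ and add independent $N(0,s^2I)$ noise to $\xi$, with $s>0$. The convolution of an indicator with a Gaussian is entire and bounded on horizontal strips, so the resulting law is analytic. In particular, analytic laws are weakly dense among all laws.

In period $t$, an unobserved number $N_t$ of customers face attributes $z_t$. The seller sees $z_t$ and the sales $s_{1t},s_{2t}$. Let $\mathcal F_{t-1}$ contain all earlier attributes, arrivals and choices.

**Assumption 1.** *Given $\mathcal F_{t-1}$, $z_t$ and $N_t$, the types of the $N_t$ customers are independent with law $\mu$.*

The count $N_t$ may depend on $z_t$ and on the past in any way. Define
$$r=\frac{P_1}{P_2},\qquad \sigma=\frac{r}{1+r},\qquad g=\ln P_2,\qquad n_t=s_{1t}+s_{2t}.$$
Given $\mathcal F_{t-1},z_t,N_t$ and $n_t$, the count $s_{1t}$ is binomial with parameters $n_t$ and $\sigma(z_t)$. So the data reveal the sales ratio $r$ whatever the arrivals are. Our task is to pass from $r$ to $g$, and then to the hidden shares.

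**Lemma 1.** *For smooth $\mu$ and $m,n\in M$,*
$$\partial_{p_n}P_m=\partial_{p_m}P_n,\qquad \partial_{x_n}P_m=\partial_{x_m}P_n. \tag{2.2}$$

The first identity is the classical symmetry of random utility demand (McFadden 1981). The second is a form of John's (1938) ultrahyperbolic equation for consumer surplus. All proofs are in Appendix A.

## 3. Estimation with a single unobserved outside option

In this section we fix the attributes of products $3,\dots,J$ and pool those products with no purchase. We call the resulting copy of $\mathbb R^4$, with coordinates $(p_1,x_1,p_2,x_2)$, a *slice*. Attribute subscripts denote partial derivatives.

### 3.1. Proposed estimation method

**Formulation:** Define the vector fields
$$V_p=\partial_{p_1}-r\,\partial_{p_2},\qquad V_x=\partial_{x_1}-r\,\partial_{x_2}.$$
Substituting $P_1=re^g$ and $P_2=e^g$ into (2.2) gives
$$V_pg=r_{p_2},\qquad V_xg=r_{x_2}. \tag{3.1}$$
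The ratio thus determines the derivative of $g$ in two of the four directions. We obtain the other two by taking commutators, a classical device (Chow 1939).

Raising one price cannot lower another product's probability, so $r_{p_1}<0<r_{p_2}$. Hence $a:=V_pr<0$ everywhere. Put
$$\theta=-\frac{V_xr}{a},\qquad L=V_x+\theta V_p,\qquad U=\partial_{x_2}+\theta\,\partial_{p_2},$$
$$\kappa=L\theta,\qquad h=\frac{r_{x_1p_2}-r_{p_1x_2}}{a}.$$
All of these are computed from $r$ alone, and $Lr=0$.

A move along $L$ adds attribute to product 1 and removes $r$ times as much from product 2. Both prices adjust by $\theta$ per unit of attribute, which is the exchange rate that keeps the sales ratio fixed. The function $\kappa$ measures how this exchange rate drifts during the move.

**Lemma 2.** *For smooth $\mu$,*
$$\kappa\,g_{p_2}=Lh-U(Ur)+(U\theta)\,r_{p_2}-h\,Ur, \tag{3.2}$$
$$g_{x_2}=h-\theta g_{p_2},\qquad g_{p_1}=r_{p_2}+rg_{p_2},\qquad g_{x_1}=r_{x_2}+rg_{x_2}. \tag{3.3}$$

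Wherever $\kappa\ne0$, these equations give $\nabla g$ in terms of $r$. They therefore give the elasticities of both products.

Written in terms of $\sigma$, the formulas divide only by $1-\sigma$, $a$ and $\kappa$. Multiplying by a sufficiently high power of the product of their numerators yields
$$\Delta[\sigma]\,\nabla g=F[\sigma]. \tag{3.4}$$
Here $\Delta$ and the entries of $F$ are fixed polynomials in $\sigma$ and finitely many of its derivatives. They do not depend on $\mu$. Wherever $\kappa\neq0$, equation (3.4) holds and $\Delta[\sigma]\ne0$.

Let $B$ be a compact box with nonempty interior in the space of varying attributes. Its dimension $d$ is 4 in this section. Fix $z_0\in B$. Let $\Pi_k$ be the polynomials of degree at most $k$ in each variable, with $k=\lceil(\ln T)^2\rceil$.

> **Procedure 1.**
>
> 1. Using the periods $t\le T$ with $z_t\in B$ and $n_t\ge1$, choose $\hat\sigma\in\Pi_k$ to minimize $\sum_t\big(s_{1t}/n_t-\hat\sigma(z_t)\big)^2$.
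> 2. Choose $\hat g\in\Pi_k$ with $\hat g(z_0)=0$ to minimize $\int_B\big|\Delta[\hat\sigma]\nabla\hat g-F[\hat\sigma]\big|^2$.

Both steps are linear least squares problems. Zero sales require no adjustment.

### 3.2. Identification and consistency

Equation (3.2) is useful only where $\kappa\ne0$. The main point of the next theorem is that, for analytic laws, any amount of heterogeneity makes $\kappa$ nonzero on a dense set. Primes refer to a second law $\mu'$, which need not be heterogeneous.

**Theorem 1.** *Let $\mu$ be smooth, and fix a slice.*

1. *$\kappa$ vanishes on the entire slice if and only if $\beta$ is constant. In particular, if $\mu$ is analytic and heterogeneous, then $\{\kappa\neq0\}$ is dense in the slice.*
2. *Let $\Omega$ be a connected open subset of the slice in which $\{\kappa\ne0\}$ is dense. If $\mu'$ is smooth and $r'=r$ on $\Omega$, then $(P_1',P_2')=c\,(P_1,P_2)$ on $\Omega$ for a constant $c>0$.*
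3. *Let $\mu$ be heterogeneous and $\mu'$ smooth. If $r'=r$ on the entire slice, then $(P_1',P_2')=(P_1,P_2)$ there. If both laws are analytic, it suffices that $r'=r$ on a nonempty open subset.*

The idea of part 1 is as follows. If $\kappa\equiv0$, both $r$ and $\theta$ are constant along $L$, so the integral curves of $L$ are straight lines. Far along such a line, customers with $\beta>\theta$ buy product 1 and customers with $\beta<\theta$ buy product 2. At the other end they swap. A constant ratio forces the two groups to have equal mass, which bounds $r$ on the whole slice. But $r$ is unbounded as $p_1$ falls.

For estimation, the attributes must keep varying and sales must keep occurring.

**Assumption 2.** *There is $c_0>0$ such that, for every $t$ and every Borel set $A\subset B$,*
$$\Pr(z_t\in A,\ n_t\ge1\mid\mathcal F_{t-1})\ge c_0\operatorname{vol}(A).$$

**Theorem 2.** *Let $\mu$ be analytic and heterogeneous, and let Assumptions 1 and 2 hold. There is a constant $C$, depending on $\mu$ and $B$, such that Procedure 1 satisfies*
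$$\sup_B|\nabla\hat g-\nabla g|+\sup_B|\hat g-g+g(z_0)|=O_p\big(T^{-1/2}(\ln T)^C\big). \tag{3.5}$$

Arrivals per period may stay bounded, and no attribute vector needs to recur. The bound is for a fixed $\mu$, and its constants may be large when heterogeneity is weak.

**Remark 1.** The quantity $n_t(1-\sigma(z_t))e^{g(z_0)-g(z_t)}$ has mean $P_2(z_0)N_t$ given $z_t$ and $N_t$. Substituting the estimates gives an index of each period's traffic, up to a factor common to all periods. That factor does not affect which prices in $B$ maximize the two products' profit per arrival.

### 3.3. Limits of identification

Suppose that $P'_m=\rho P_m$ for all $m\in M$ on the observed attributes. Then Poisson arrivals with means $\lambda_t$ under $\mu$, and with means $\lambda_t/\rho(z_t)$ under $\mu'$, generate the same distribution of sales. Even competitors' sales would not distinguish the two models.

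**Theorem 3.** *Let $\mu$ be smooth and let $\Omega\subset\mathbb R^{2J}$ be bounded.*

1. *Suppose that $\beta$ is constant and $\xi$ has a continuous positive density. Then there is a smooth $\mu'$ with $P_m'=\rho P_m$ on $\Omega$ for all $m\in M$, where $\rho$ is strictly decreasing in every price.*
2. *For every $c\in(0,1)$, there is a smooth $\mu'$ with $P'_m=cP_m$ on $\Omega$ for all $m\in M$.*

Theorems 1 and 3 together give an exact answer to the first estimation problem.

**Corollary 1.** *Let $\mu$ be analytic, let $\xi$ have a continuous positive density, and let $\Omega$ be a nonempty bounded connected open subset of a slice. Among smooth laws, the sales ratio on $\Omega$ determines $(P_1,P_2)$ on $\Omega$ up to a constant factor if and only if $\mu$ is heterogeneous.*

Three further consequences show what the data must contain.

- *Prices alone do not suffice among smooth laws.* If $x$ is fixed, we may replace $(\xi,\beta)$ by $(\xi+\beta x,0)$. Part 1 then applies whenever $\xi+\beta x$ has a continuous positive density.
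- *One product does not suffice.* Unrestricted Poisson arrivals can match its expected sales under any positive purchase probability.
- *Levels require extrapolation.* By part 2, customers who never buy on $\Omega$ cannot be counted from smoothness alone.

## 4. Estimating competitor shares: more than one unobserved choice

We now let the competitors' attributes vary. One quantity of direct interest is the *diversion ratio* $\delta_n$. It is the fraction of the customers lost to a small rise in $p_2$ who switch to choice $n$. By Lemma 1,
$$\delta_n=-\frac{\partial_{p_2}P_n}{\partial_{p_2}P_2}=-\frac{g_{p_n}}{g_{p_2}}\quad(n\in M,\ n\ne2),\qquad \delta_\emptyset=1-\sum_{n\in M\setminus\{2\}}\delta_n. \tag{4.1}$$
Diversion from product 1 is handled by exchanging labels.

Section 3 does not give $g_{p_j}$ for $j\ge3$, because its constant factor could change from slice to slice. A second use of symmetry links the slices. Lemma 1 gives
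$$\partial_{x_2}\partial_{p_j}P_2=\partial_{x_2}\partial_{p_2}P_j=\partial_{p_2}\partial_{x_j}P_2.$$
Define
$$\omega=-\frac{g_{x_2}}{g_{p_2}},\qquad R_j=\frac{\partial_{p_j}g_{x_2}-\partial_{x_j}g_{p_2}}{g_{p_2}}.$$
Substituting $P_2=e^g$, and then differentiating in $p_2$, yields
$$g_{x_j}+\omega g_{p_j}=R_j, \tag{4.2}$$
$$\omega_{p_2}\,g_{p_j}=\partial_{p_2}R_j-\partial_{x_j}g_{p_2}-\omega\,\partial_{p_j}g_{p_2}. \tag{4.3}$$
The coefficients and right sides involve only the functions $g_{p_2}$ and $g_{x_2}$, which Lemma 2 supplies. Thus $r$ determines the full gradient of $g$ wherever $\kappa\,\omega_{p_2}\neq0$.

The new divisors are $g_{p_2}$, which is negative, and $\omega_{p_2}$. Clearing them as before gives a version of (3.4) in dimension $d=2J$. It holds, with $\Delta[\sigma]\neq0$, wherever $\kappa\,\omega_{p_2}\ne0$. We use this version in Procedure 1.

**Theorem 4.** *Let $\mu$ be smooth and heterogeneous.*

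1. *Fix $x_3,\dots,x_J$, and let $E\cong\mathbb R^{J+2}$ be the space in which all prices and $x_1,x_2$ vary. If $\mu'$ is smooth and $r'=r$ on $E$, then $\mu'=\mu$. If both laws are analytic, it suffices that $r'=r$ on a nonempty open subset of $E$.*
2. *Let $\mu$ be analytic and let $\Omega\subset\mathbb R^{2J}$ be connected and open. If $\mu'$ is smooth and $r'=r$ on $\Omega$, then $(P_1',P_2')=c\,(P_1,P_2)$ on $\Omega$ for a constant $c$. The diversion ratios (4.1) of the two laws agree on $\Omega$.*
3. *Let $\mu$ be analytic, and let Assumptions 1 and 2 hold for a box $B\subset\mathbb R^{2J}$. Then (3.5) holds. Substituting $\hat g$ in (4.1) estimates every diversion ratio uniformly on $B$ at the same rate.*

Part 1 is our main result. The sales ratio of two products determines each competitor's demand function and the no-purchase probability, although none of those choices is ever observed.

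To estimate the shares themselves, consider mixed logit with $(\alpha,\gamma,b)$ in a known compact set $\Theta\subset\mathbb R^{J+1}\times(0,\infty)$. Write $P^\nu_m$ for the probabilities under a mixing law $\nu$. Let $\Theta_T\subset\Theta$ be finite grids whose mesh tends to zero. Choose a probability law $\hat\nu$ on $\Theta_T$ to minimize
$$\int_B\big[P_1^\nu-\hat\sigma\,(P_1^\nu+P_2^\nu)\big]^2. \tag{4.4}$$
This is a convex quadratic program in the grid weights. It adapts the fixed-grid estimator of Fox et al. (2011) to sales ratios.

**Corollary 2.** *Let $\mu$ be a heterogeneous mixed logit whose mixing law is supported in $\Theta$. Let Assumptions 1 and 2 hold for a box $B\subset\mathbb R^{2J}$. Then, for every $m\in M\cup\{\emptyset\}$, $P_m^{\hat\nu}\to P_m$ in probability, uniformly on compact subsets of $\mathbb R^{2J}$.*

## Appendix A: Proofs

### A.1. Proofs of Lemmas 1 and 2

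**Lemma 1.** Fix a type. Let $\chi_m(z)$ indicate that it chooses $m$, and let $w(z)=\max(0,v_1,\dots,v_J)$. The function $w$ is Lipschitz, with weak derivatives $\partial_{p_m}w=-\chi_m$ and $\partial_{x_m}w=\beta\chi_m$. Distributional derivatives commute, so
$$\partial_{p_n}\chi_m=\partial_{p_m}\chi_n,\qquad \partial_{x_n}\chi_m=-\beta\,\partial_{p_m}\chi_n=-\beta\,\partial_{p_n}\chi_m=\partial_{x_m}\chi_n.$$
For a test function $\varphi$, the second identity reads
$$\int(\chi_m\,\partial_{x_n}\varphi-\chi_n\,\partial_{x_m}\varphi)\,dz=0.$$
The integrand is bounded and compactly supported, uniformly in the type. By Fubini's theorem the same equation holds with $P$ in place of $\chi$. The price identity is treated in the same way. Since the $P_m$ are smooth, (2.2) holds pointwise. ∎

**Lemma 2.** Since $V_pr=a$ and $V_xr=-a\theta$,
$$[V_p,V_x]=-(V_pr)\,\partial_{x_2}+(V_xr)\,\partial_{p_2}=-aU. \tag{A.1}$$
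In coordinates, $L=\theta\partial_{p_1}+\partial_{x_1}-r\theta\partial_{p_2}-r\partial_{x_2}$. Therefore
$$\begin{aligned}[L,U]&=\kappa\,\partial_{p_2}-(U\theta)\,\partial_{p_1}+U(r\theta)\,\partial_{p_2}+(Ur)\,\partial_{x_2}\\&=\kappa\,\partial_{p_2}-(U\theta)V_p+(Ur)U.\end{aligned}\tag{A.2}$$
By (3.1),
$$[V_p,V_x]g=V_pr_{x_2}-V_xr_{p_2}=r_{p_1x_2}-r_{x_1p_2}.$$
So (A.1) gives $Ug=h$. Together with (3.1), this is (3.3).

Also $Lg=r_{x_2}+\theta r_{p_2}=Ur$. Applying (A.2) to $g$ gives
$$Lh-U(Ur)=\kappa g_{p_2}-(U\theta)r_{p_2}+(Ur)h,$$
which is (3.2). ∎

### A.2. Proof of Theorem 1

For heterogeneous $\mu$, put $\pi_0=\frac12\big(1-\max_y\mu(\beta=y)\big)>0$.

**Lemma 3.** *Let $\mu$ be smooth and heterogeneous. Suppose that $\kappa=0$ along the maximal integral curve of $L$ through $z$. Let $A_m$ be the probability that a customer has $\beta=\theta(z)$ and chooses $m$ at $z$. Then*
$$\mu(\beta>\theta(z))=\mu(\beta<\theta(z))=:\pi\ge\pi_0,\qquad \pi+A_1=r(z)(\pi+A_2). \tag{A.3}$$

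*Proof.* Along the curve $Lr=0$ and $L\theta=0$, so $r$ and $\theta$ are constant. The velocity $(\theta,1,-r\theta,-r)$ is then constant, and the curve cannot escape to infinity in finite time. It is therefore the complete line
$$z+s(\theta,1,-r\theta,-r),\qquad s\in\mathbb R.$$
On this line $v_1$ changes by $s(\beta-\theta)$ and $v_2$ changes by $-rs(\beta-\theta)$. All other utilities stay fixed.

Let $\pi_+=\mu(\beta>\theta)$ and $\pi_-=\mu(\beta<\theta)$. By dominated convergence, $(P_1,P_2)$ tends to $(\pi_++A_1,\ \pi_-+A_2)$ as $s\to\infty$. It tends to $(\pi_-+A_1,\ \pi_++A_2)$ as $s\to-\infty$. Since $P_1=rP_2$ on the line,
$$\pi_++A_1=r(\pi_-+A_2),\qquad \pi_-+A_1=r(\pi_++A_2).$$
Subtracting gives $(1+r)(\pi_+-\pi_-)=0$. Hence $\pi_+=\pi_-=\frac12(1-\mu(\beta=\theta))\ge\pi_0$. ∎

**Proof of part 1:** If $\beta\equiv\beta_0$, then $r$ depends only on $p_1-\beta_0x_1$ and $p_2-\beta_0x_2$. So $\theta\equiv\beta_0$ and $\kappa\equiv0$.

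Conversely, suppose that $\mu$ is heterogeneous and $\kappa\equiv0$. By (A.3), $r\le1/\pi_0$ on the whole slice. But $P_1\to1$ and $P_2\to0$ as $p_1\to-\infty$, a contradiction.

If $\mu$ is analytic, then so is $\kappa$, because $P_2$ and $a$ never vanish. An analytic function that is not identically zero is nonzero on a dense set.

**Proof of part 2:** On $\Omega$, every quantity computed from $r$ is the same for both laws. Lemma 2 gives $\nabla g'=\nabla g$ where $\kappa\ne0$, and by continuity throughout $\Omega$. So $g'-g$ is constant on $\Omega$. Now use $P_1=rP_2$.

**Proof of part 3:** Analytic ratios that agree on an open set agree on the slice, so it suffices to prove the first assertion.

Let $u=g'-g$. By (3.1), $V_pu=V_xu=0$, and so $Lu=0$. Equation (A.1) gives $Uu=0$, and then (A.2) gives $\kappa u_{p_2}=0$. Thus
$$\nabla u=u_{p_2}\,(r,\,-r\theta,\,1,\,-\theta),\qquad \kappa\,u_{p_2}=0. \tag{A.4}$$
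Suppose that the open set $G=\{u_{p_2}\ne0\}$ is nonempty.

*Step 1: Lemma 3 applies at every point of $G$.* Differentiate $Lu=0$ in $p_2$ and use (A.4):
$$L(u_{p_2})=-\theta_{p_2}u_{p_1}+(r\theta)_{p_2}u_{p_2}+r_{p_2}u_{x_2}=0.$$
So an integral curve of $L$ that meets $G$ stays in $G$, where $\kappa=0$.

*Step 2: $\theta$ is constant on $G$.* If $z\in G$ and $r(z)\neq1$, then (A.3) forces $A_1\ne A_2$. So $\theta(z)$ is an atom of $\beta$ with equal mass on either side.

There is at most one such atom. Indeed, if $y<y'$ were two, we would have $\frac12<\mu(\beta\le y)\le\mu(\beta<y')<\frac12$. Since $r_{p_1}<0$, the points with $r\ne1$ are dense in $G$. Hence the atom exists. Call it $\beta_0$. By continuity, $\theta\equiv\beta_0$ on $G$.

*Step 3: contradiction.* By (A.4), $(\partial_{x_m}+\beta_0\partial_{p_m})u=0$ on $G$ for $m=1,2$. The same holds off $G$, where $\nabla u=0$. So $u$, and with it $\nabla u$ and $G$, is invariant under translation by $s(2\beta_0,2,\beta_0,1)$ for every $s$.

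Fix $z\in G$. On $G$ we have $r=u_{p_1}/u_{p_2}$, so $r$ is constant along these translates of $z$. As $s\to\infty$, customers with $\beta>\beta_0$ choose product 1, and customers with $\beta<\beta_0$ choose neither product. Those with $\beta=\beta_0$ are unaffected. Hence $\pi+A_1=r(z)A_2$. Comparing with (A.3) gives $\pi=0$, a contradiction.

So $G$ is empty, and $u$ is constant by (A.4). Both $P_2$ and $P_2'$ tend to 1 as $p_2\to-\infty$, so $u=0$. ∎

### A.3. Proof of Theorem 2

The proof works in any dimension $d$. Apart from Assumptions 1 and 2, it uses only that $\sigma$ and $g$ are analytic, that (3.4) holds on $B$, and that $\Delta:=\Delta[\sigma]\not\equiv0$. On a slice, the last two properties follow from Theorem 1(1) and continuity.

Call a random quantity *small* if it is $O_p(T^{-1/2}k^C)$ for some constant $C$. Norms are taken on $B$, and constants may change from line to line. We use three standard facts (DeVore and Lorentz 1993, Trefethen 2017).

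- **(F1)** Markov's inequality: $\|\nabla\psi\|_\infty\le Ck^2\|\psi\|_\infty$ for $\psi\in\Pi_k$.
- **(F2)** The vector $\phi$ of orthonormal tensor Legendre polynomials spanning $\Pi_k$ satisfies $|\phi(z)|\le Ck^d$ on $B$. Hence $\|\psi\|_\infty\le Ck^d\|\psi\|_2$.
- **(F3)** If $f$ is analytic near $B$, its tensor Chebyshev coefficients decay geometrically. So for each fixed $i$ there are $f_k\in\Pi_k$ with $\|f-f_k\|_{C^i}\le Ce^{-ck}$.

With our choice of $k$, $e^{-ck}=o(1/T)$.

**Step 1: the first fit.** This is the usual series argument (Newey 1997), with martingales in place of independence. Let $I_t$ indicate that period $t$ is used, and put
$$H=\frac1T\sum_tI_t\,\phi(z_t)\phi(z_t)^\top.$$
By Assumption 2, each summand has conditional mean at least $c_0\,\mathrm{Id}$ given $\mathcal F_{t-1}$. The centered summands are martingale differences. By (F2), their average has expected squared Frobenius norm at most $Ck^{4d}/T$. So $H\succeq\frac12c_0\,\mathrm{Id}$ with probability tending to one.

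Let $e_t=s_{1t}/n_t-\sigma(z_t)$ when $I_t=1$, and let $e_t=0$ otherwise. Then $|e_t|\le1$, and by Assumption 1 the vectors $e_t\phi(z_t)$ are martingale differences. Hence
$$\mathbb E\Big|\frac1T\sum_te_t\phi(z_t)\Big|^2\le Ck^{2d}/T.$$
Take $\sigma_k$ from (F3). By the normal equations, the coefficient vector of $\hat\sigma-\sigma_k$ is
$$H^{-1}\,\frac1T\sum_t\phi(z_t)\big[e_t+I_t(\sigma-\sigma_k)(z_t)\big],$$
which is small. By (F1)–(F3), $\|\hat\sigma-\sigma\|_{C^i}$ is small for each fixed $i$.

Write $\hat\Delta=\Delta[\hat\sigma]$ and $\hat F=F[\hat\sigma]$. These are fixed polynomials in finitely many derivatives, so $\|\hat\Delta-\Delta\|_\infty$ and $\|\hat F-F[\sigma]\|_\infty$ are small.

**Step 2: the zeros of $\Delta$.** We claim that there are an integer $\ell$ and a constant $c>0$ such that, for large $k$,
$$\|\Delta\psi\|_2\ge c\,k^{-2\ell-d}\,\|\psi\|_\infty\qquad(\psi\in\Pi_k). \tag{A.5}$$
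The function $\Delta$ is analytic and not identically zero, so at each point one of its derivatives is nonzero. By compactness, there are $\ell$ and $c_1>0$ such that, at every point of $B$, some derivative of order at most $\ell$ has modulus at least $c_1$.

Let $z^*$ maximize $|\psi|$ on $B$. Take a cube $K\subset B$ with vertex $z^*$ and side $\eta=c_2k^{-2}$. If the constant $c_2$ is small enough, (F1) gives $|\psi|\ge\frac12\|\psi\|_\infty$ on $K$.

Rescale $K$ to the unit cube. The Taylor polynomial of $\Delta$ of order $\ell$ at $z^*$ then has a coefficient of modulus at least $c_1\eta^\ell/\ell!$. The remainder is $O(\eta^{\ell+1})$, uniformly in $z^*$. All norms on polynomials of degree at most $\ell$ are equivalent, so $\|\Delta\|_{L^2(K)}\ge c\,\eta^{\ell+d/2}$ for large $k$. This proves (A.5).

By Step 1, with probability tending to one, (A.5) also holds for $\hat\Delta$ with the constant halved.

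**Step 3: the second fit.** By (F3), choose $g_k\in\Pi_k$ with $g_k(z_0)=0$ and $\|\nabla g_k-\nabla g\|_\infty\le Ce^{-ck}$. By (3.4) and Step 1, $\|\hat\Delta\nabla g_k-\hat F\|_2$ is small. The residual of $\hat g$ is no larger, so $\|\hat\Delta\,\nabla(\hat g-g_k)\|_2$ is small.

Apply Step 2 to each component of $\nabla(\hat g-g_k)$. It follows that $\|\nabla\hat g-\nabla g\|_\infty$ is small. Integrating along segments from $z_0$ gives (3.5). ∎

### A.4. Proof of Theorem 3

**Proof of part 1:** Let $\beta\equiv\beta_0$, and let $f$ be the density of $\xi$. The probabilities depend only on $q=p-\beta_0x\in\mathbb R^J$. Write $\partial_m=\partial/\partial q_m$. By Lemma 1, there is a smooth function $W$ on $\mathbb R^J$ with $\partial_mW=-P_m$.

Choose a smooth compactly supported function $S$ that equals $W^2/2$ on a neighborhood of the image of $\Omega$. Put
$$f'=f+\epsilon\,\partial_1\cdots\partial_J(\partial_1+\dots+\partial_J)S.$$
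The perturbation has compact support and integral zero. So $f'$ is a probability density for small $\epsilon>0$. Let $\mu'$ have $\beta\equiv\beta_0$ and $\xi\sim f'$.

Product $m$ is chosen when $\xi_m=q_m+s$ for some $s>0$ and $\xi_n<q_n+s$ for all $n\neq m$. Integrating first over the $\xi_n$ gives
$$P'_m(q)-P_m(q)=\epsilon\int_0^\infty\Big(\sum_n\partial_n\Big)\partial_mS(q+s\mathbf 1)\,ds=-\epsilon\,\partial_mS(q).$$
Since $S$ has compact support, the own-price derivatives stay negative for small $\epsilon$. So $\mu'$ is smooth. On $\Omega$ we have $P_m'=(1+\epsilon W)P_m$, and $W$ is strictly decreasing in each price.

**Proof of part 2:** Let $\mu_0$ have $\beta=0$ and a smooth compactly supported density for $\xi$. Place its support so that $\xi_m<p_m$ for all $m$ and all $z\in\Omega$. Its choice probabilities are $C^\infty$, are nonincreasing in own price, and vanish on $\Omega$ for $m\in M$. Take $\mu'=c\mu+(1-c)\mu_0$. ∎

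### A.5. Proof of Theorem 4

**Proof of part 1:** In the analytic case, the equality $r'=r$ extends to all of $E$. The space $E$ is a union of slices, so Theorem 1(3) gives $P_1'=P_1$ on $E$. For $m\ge2$, Lemma 1 gives
$$\partial_{p_1}(P'_m-P_m)=\partial_{p_m}(P_1'-P_1)=0\quad\text{on }E.$$
Both $P_m$ and $P'_m$ tend to zero as $p_1\to-\infty$. So $P'_m=P_m$ on $E$ for all $m\in M$, and therefore $P'_\emptyset=P_\emptyset$ on $E$.

The rest is the standard Cramér–Wold argument. As a function of $p$, $P_\emptyset$ is the distribution function of $\xi+\beta x$. So the characteristic functions of $\mu$ and $\mu'$ agree at $(y,\ y\cdot x)$ for all $y\in\mathbb R^J$ and all $x_1,x_2$. These points include every point of $\mathbb R^{J+1}$ with $y_1\ne0$. By continuity the characteristic functions agree everywhere, and $\mu'=\mu$.

**Proof of part 2:** We first show that $\omega_{p_2}\not\equiv0$. Suppose otherwise, and fix all coordinates except $(p_2,x_2)$. Then $\omega$ depends only on $x_2$, and
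$$\partial_{x_2}P_2+\omega(x_2)\,\partial_{p_2}P_2=0.$$
With $\Gamma(s)=\int_0^s\omega$, this gives $P_2(p_2+\Gamma(s),s)=P_2(p_2,0)$.

Let $\zeta=\xi_2-\max_{n\ne2}v_n$, where the maximum includes $v_\emptyset$. Then $P_2(p_2,s)=\mu(\zeta+\beta s>p_2)$. So $\zeta+\beta s-\Gamma(s)$ has the law of $\zeta$ for every $s$. Dividing by $s$ and letting $s\to\infty$ shows that $\beta-\Gamma(s)/s\to0$ in probability. Hence $\beta$ is constant, a contradiction.

By Theorem 1(1), $\kappa\not\equiv0$ as well. Both functions are analytic on $\mathbb R^{2J}$, so $\kappa\,\omega_{p_2}\neq0$ on a dense open set. On its intersection with $\Omega$, Lemma 2 and (4.2)–(4.3) give $\nabla g'=\nabla g$. By continuity and connectedness, $g'-g$ is constant on $\Omega$. The claim about diversion ratios follows from (4.1).

**Proof of part 3:** By the preceding paragraph, the version of (3.4) in dimension $2J$ holds on a dense set, hence everywhere, and $\Delta[\sigma]\not\equiv0$. So Section A.3 applies and gives (3.5). The function $g_{p_2}$ is bounded away from zero on $B$, so the ratios in (4.1) inherit the rate. ∎

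### A.6. Proof of Corollary 2

The probability laws on $\Theta$ form a weakly compact set. The logit probabilities are jointly continuous in $z$ and the coefficients. So $\nu\mapsto P^\nu$ is continuous for uniform convergence on compact sets.

Let $Q(\nu)$ be the objective (4.4) with $\sigma$ in place of $\hat\sigma$. It is continuous and vanishes at the true mixing law. By Step 1 of Section A.3, the objective (4.4) converges to $Q$ in probability, uniformly in $\nu$. The true mixing law is a weak limit of laws on the grids $\Theta_T$. Hence $Q(\hat\nu)\to0$ in probability.

If $Q(\nu)=0$, then $\nu$ has the true sales ratio on $B$. Every $\nu$ induces an analytic law, so Theorem 4(1) gives $P^\nu=P$.

Fix a compact set $K$ and $\epsilon>0$. The set of $\nu$ with $\max_m\sup_K|P^\nu_m-P_m|\ge\epsilon$ is compact, and $Q$ is positive on it. So $Q$ is bounded away from zero there. The probability that $\hat\nu$ lies in this set therefore tends to zero. ∎
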